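# Probability Bounds under Matching of an Arbitrary Set of Normal Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindsay and Basak (2000) and Portnoy (2014, 2015) studied the largest possible error in the normal approximation to a distribution whose first $k$ moments are normal. Here the matched orders may be any finite set of positive integers, and the largest difference in c.d.f.'s is determined up to absolute constant factors. For symmetric distributions it is of order $\big(\int_1^\infty \exp(4\sum_{\lambda\le r}1/\lambda)\,r^{-2}dr\big)^{-1/2}$, where $\lambda$ runs over the matched even orders. Without symmetry there is a second term, in which the odd orders count only so far as the even ones control the tails. A criterion follows for an infinite set of moments to determine the normal law. Finally, for any $k$ even orders, the largest mass at zero is attained exactly when $k$ is even, and this mass is smallest for the first $k$ even orders.

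---

Portnoy (2014, 2015), correcting Lindsay and Basak (2000), found the largest mass at zero compatible with the first $k$ even normal moments, and showed that it is attained only for even $k$. The question here is how much depends on the matched moments being the *first* ones.

Let $Z\sim\mathcal N(0,1)$, with density $\varphi$ and c.d.f. $\Phi$. Say that $X$ *matches* a set $S$ of positive integers if $E|X|^\lambda<\infty$ and $EX^\lambda=EZ^\lambda$ for all $\lambda\in S$. Except in Corollary 1, $S$ is finite. Put
$$D(S)=\sup_{X\text{ matches }S}\ \sup_t|P(X\le t)-\Phi(t)|,$$
and let $D_{\rm sym}(S)$ be the same supremum over symmetric $X$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

For a set $\Lambda$ of positive integers of one parity, define
$$\psi(r)=\exp\Big(2\sum_{\lambda\in\Lambda,\ \lambda\le r}\frac1\lambda\Big),\qquad r\ge0 .$$
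Let $\psi_0$ and $\psi_1$ correspond to the even part $S_0$ and the odd part $S_1$ of $S$. For $p\ge1$ put
$$J(p)=\int_p^\infty\frac{\psi_0(r)^2}{r^2}\,dr,\qquad w(p)=\frac{\psi_0(p)^2}{p}\le J(p).$$
The *controlled orders* are the points of the compact set
$$G=S_0\cup\{p\ge1:\ J(p)\ge2w(p)\}.$$
None exceeds $\max S_0$. Lemma 3 shows that the absolute moments of these orders are forced to be of at most normal size. Write $\lfloor u\rfloor_G$ for the largest point of $G$ not exceeding $u$, or $0$ if there is none. Define
$$\rho_0=J(1)^{-1/2},\qquad I(\rho)=\int_1^\infty\frac{\lfloor\rho^2\psi_1(r)^2\rfloor_G}{r^2}\,dr,\qquad \rho_1=\sup\{\rho\in(0,1]:I(\rho)\le1\}.$$
The main result (Theorems 1 and 2) is that, **for every finite $S$,**
$$D_{\rm sym}(S)\asymp\rho_0,\qquad D(S)\asymp\max(\rho_0,\rho_1).\tag{1}$$
The best constants are not determined. For example, matching all orders from $a$ to $b$ gives $D(S)\asymp\min(1,a/\sqrt b)$. So omitting the first $\sqrt b$ of $b$ moments leaves a worst-case error that does not tend to zero.

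The closest earlier work on moments with gaps is that of Fuchs (1946a). He proved that, for separated exponents, the functions $t^\lambda e^{-t}$ are complete in $L^2(0,\infty)$ exactly when $\int^\infty\psi(r)r^{-2}dr=\infty$. Malliavin (1955) and Horváth (2010) treat more general weights, and Fuchs (1946b) gives sufficient conditions for uniqueness in the Stieltjes problem with gaps. These results are qualitative. Rates of Müntz–Jackson type, beginning with Newman (1965), concern approximation on a bounded interval. In (1) the test function is discontinuous, the line is unbounded, and nothing is assumed about the unmatched moments. Lemma 1 and the construction behind Lemma 4 are Fuchs's; they are proved here because the constants must not depend on $S$.

Write $z=x+iy$, always with $x\ge0$. Since the points of $\Lambda$ are at least 2 apart,
$$\psi(r)\le e^2r,\qquad \psi(s)\le e^2(s/r)\,\psi(r)\qquad(1\le r\le s).\tag{2}$$

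**Lemma 1.** *Let $\Lambda$ be a finite or infinite set of positive integers of one parity, and let*
$$H(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}\,e^{2z/\lambda}.$$
*Then $|H(z)|\le(C\psi(|z|))^x$. If $\operatorname{dist}(z,\Lambda)\ge\frac12$, then also $|H(z)|\ge(c\psi(|z|))^x$.*

**Proof.** Let $r=|z|$ and
$$g_\lambda=\log\Big|\frac{\lambda+z}{\lambda-z}\Big|=\frac12\log\Big(1+\frac{4\lambda x}{|\lambda-z|^2}\Big)\ge0 .$$
For $\lambda\ge2r$, the power series and $|\operatorname{Re}z^{2m+1}|\le(2m+1)xr^{2m}$ give $|g_\lambda-2x/\lambda|\le3xr^2/\lambda^3$. Hence
$$\log|H(z)|=x\log\psi(r)-\sum_{\lambda<2r}g_\lambda+O(x).$$
This proves the upper bound. For the lower bound we show that the sum, which has $N\le2r$ terms, is $O(x)$. If $x\le r/2$, then $|\lambda-z|\ge r/2$ and each term is $O(x/r)$. If $x>r/2$, note that the $j$th nearest point of $\Lambda$ is at distance at least $j/2$ from $z$. The sum is then at most $\log((6r)^N/N!)\le6r\le12x$. ∎

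The next lemma combines bounds on many strips into a single bound near the origin.

**Lemma 2.** *Let $\Lambda$ be finite, let $\mathcal P\subset[1,\infty)$ be compact and non-empty, and let $K,\rho>0$. Let $F$ be continuous on the strip $0\le x\le\max\mathcal P$, analytic inside it, and zero at the points of $\Lambda$ inside it. Suppose that*
$$|F(z)|\le2(K\sqrt p)^x\qquad(0\le x\le p,\ \ p\in\mathcal P),$$
*and that, for some $r_*\ge1000$,*
$$\int_{r_*}^\infty\lfloor\rho^2\psi(r)^2\rfloor_{\mathcal P}\,\frac{dr}{r^2}\ge\frac1{10}.$$
*Then the half-disc $|z|\le r_*/200$ lies in the strip, and $|F(z)/H(z)|\le2(CK\rho)^x$ there.*

**Proof.** Put $q(s)=\lfloor\rho^2\psi(s)^2\rfloor_{\mathcal P}$ and
$$u(z)=\log|F(z)/(2H(z))|-x\log(C_0K\rho).$$
This function is subharmonic, and $u\le0$ on the imaginary axis. By Lemma 1 and (2), for a suitable absolute $C_0$,
$$u(z)\le x\log^+(s/|z|)\quad\text{if } x\le q(s),\ \ |z|\ge1,\ \ \operatorname{dist}(z,\Lambda)\ge\tfrac12 .\tag{3}$$

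Let $j$ range over the integers with $2^j>r_*$. Since $\sum q(2^j)/2^j\ge1/10$, we can choose $v_j\in[0,q(2^j)/2^j]$, finitely many of them non-zero, with sum $1/20$. Set
$$V_j=\sum_{l\ge j}v_l,\qquad r_j=2^jV_j,\qquad q_j=2^jv_j .$$
Let $m$ be the first index with $v_m>V_m/4$, and put $\alpha_j=\log(V_j/V_{j+1})$ for $j<m$. Then
$$\tfrac32\le r_{j+1}/r_j\le2,\qquad \alpha_j\le\tfrac13,\qquad \alpha_jr_j\le\tfrac43q_j\qquad(j<m),\tag{4}$$
and $r_j>r_*/20\ge50$ for $j\le m$. As $q_m>r_m/4$, there is an $R\in\frac12+\mathbb Z$ with $r_m/8\le R\le q_m$. Let $\Omega$ be the strip $0<x<R$ with the rectangles
$$\Pi_j=\{0\le x\le q_j,\ \ r_j/2\le y\le4r_j\},\qquad j<m,$$
removed. We compare $u$ on $\Omega$ with the harmonic function
$$U(z)=\sum_{j<m}\alpha_j\big(x-2\pi r_j\,\omega_j(z)\big),\qquad \omega_j(z)=\frac1\pi\int_{r_j}^{2r_j}\frac{x\,dv}{|z-iv|^2}\le1 .$$

If $r_j\ge2|z|$, then $x-2\pi r_j\omega_j=O(x|z|/r_j)$. If $r_j\le|z|/4$, then $r_j\omega_j=O(xr_j^2/|z|^2)$. By (4), these errors sum to $O(x)$, and only boundedly many indices remain. For $z\in\Omega$ each remaining term is $O(x)$, because $q_j\omega_j=O(x)$. Indeed, either $x>q_j$, or $z$ is at distance at least $r_j/2$ from $[ir_j,2ir_j]$. Therefore
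$$U(z)=x\,b(|z|)+O(x)\quad\text{on }\Omega,\qquad\text{where } b(r)=\sum_{j<m,\ r_j\le r}\alpha_j .\tag{5}$$

The sum of the $\alpha_j$ telescopes, so (4) gives $b(r)\ge\log(1/V_j)-C$ whenever $j\le m$ and $r\ge r_j/8$. On the other hand, (3) gives $u\le x\log(2/V_j)$ on $\Pi_j$, and $u\le x\log(8/V_m)$ on the line $x=R$. Thus $u-U-Cx$ has upper limit at most zero at every finite boundary point of $\Omega$. It is bounded above, so by the Phragmén–Lindelöf principle it is non-positive on $\Omega$.

Points with $x>0$ and $|z|\le r_*/200$ lie in $\Omega$ and have $b(|z|)=0$. By (5), $u\le Cx$ at these points. ∎

Now let $X$ match $S$. For Borel sets $A\subset(0,\infty)$ put
$$\sigma_0(A)=P(|X|\in A)-P(|Z|\in A),\qquad \sigma_1(A)=P(X\in A)-P(-X\in A).$$
For $\nu=0,1$, let $F_\nu(z)=\int t^z\,d\sigma_\nu(t)$, and let $H_\nu$ be the product of Lemma 1 for $S_\nu$. Then $F_\nu$ vanishes on $S_\nu$, and $|F_\nu(z)|\le E|X|^x+E|Z|^x$. Recall that $\|Z\|_p\le\sqrt p$ for $p\ge1$.

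To apply Lemma 2 we need bounds on moments of $X$ that have not been matched. Positivity supplies them, since for real $p$ the number $F_0(p)$ is itself the error in the $p$th absolute moment.

**Lemma 3.** *If $X$ matches $S$, then $\|X\|_p\le C\sqrt p$ for every $p\in G$. Moreover, if $p\ge1$ and $J(p)\ge2w(p)$, then*
$$|F_0(z)/H_0(z)|\le2\big(C/\sqrt{J(p)}\big)^x\qquad(|z|\le p/2).$$

**Proof.** The first claim is clear for $p\in S_0$. Let $L\ge1000$ be a constant to be fixed at the end; until then $C$ does not depend on $L$. Let $K\ge1$ be the least number such that $\|X\|_s\le K\sqrt s$ for all $s$ in
$$G^*=\{s\ge1:\ J(s)\ge(L/8)\,w(s)\}.$$
It is finite, because no point of $G^*$ exceeds $\max S_0$. Fix $p\ge1$ with $J(p)\ge2w(p)$.

*Case 1: some $\lambda\in S_0$ with $\lambda>p$ has $w(\lambda)\ge J(p)/L$.* On the line $x=\lambda-\frac12$ we have $|F_0|\le2\lambda^{x/2}$ and $|H_0|\ge(c\psi_0(\lambda))^x$. On the imaginary axis $|F_0/H_0|\le2$. The three lines theorem gives
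$$|F_0/H_0|\le2\big(C\sqrt{L/J(p)}\big)^x\qquad(0\le x\le\lambda-\tfrac12).$$
This covers $|z|\le p/2$. It also covers $z=p$ unless $p>\lambda-\frac12$, and in that event $\|X\|_p\le\sqrt\lambda\le\sqrt{2p}$ directly.

*Case 2: there is no such $\lambda$.* Between points of $S_0$ the function $rw(r)$ is constant. Hence $w(r)\le\max\{J(p)/L,\ pw(p)/r\}$ for $r\ge p$. It follows that $w(r)\le J(p)/L$ for $r\ge Lp$, and that
$$J(p)-J(Lp)\le J(p)\big(\tfrac12+L^{-1}\log L\big).$$
Define $p'>Lp$ by $J(p')=J(p)/8$. The interval $\mathcal P=[Lp,p']$ is then contained in $G^*$. Put $\rho^2=1/J(p)$. For $r\in\mathcal P$ we have $\rho^2\psi_0(r)^2\le r/L\le p'$, so rounding this number down to $\mathcal P$ loses at most $\min(Lp,r/L)$. Consequently
$$\int_{Lp}^{p'}\lfloor\rho^2\psi_0(r)^2\rfloor_{\mathcal P}\frac{dr}{r^2}\ge\frac38-\frac{\log L}{L}-\frac{1+\log L}{L}\ge\frac1{10}.$$
Lemma 2, with $r_*=Lp$, gives $|F_0/H_0|\le2(CK/\sqrt{J(p)})^x$ for $|z|\le p$.

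Now use $E|X|^p=E|Z|^p+F_0(p)$ and the upper bound of Lemma 1. In both cases,
$$\|X\|_p/\sqrt p\le2+C(\sqrt L+K)\sqrt{w(p)/J(p)}.$$
Applied to all $p\in G^*$, this gives $K\le C+CK/\sqrt L$. Fixing $L$ as a large absolute constant bounds $K$ by an absolute constant, and both claims follow. ∎

The upper bounds in (1) can now be proved.

**Theorem 1.** *For every finite set $S$ of positive integers, $D_{\rm sym}(S)\le C\rho_0$ and $D(S)\le C\max(\rho_0,\rho_1)$.*

**Proof.** Let $X$ match $S$. Put $\rho=2\rho_0$ if $X$ is symmetric, and $\rho=2\max(\rho_0,\rho_1)$ otherwise. Put $r_*=\rho^{-2}/(2e^4)$. We may assume $r_*\ge1000$, since otherwise $\rho\ge c$.

By (2), every $p\in[1,r_*]$ satisfies $J(p)\ge\rho^{-2}\ge2w(p)$, so Lemma 3 applies to it. If $X$ is symmetric, then $F_1=0$. If not, then $I(\rho)>1$, and the range $[1,r_*]$ contributes at most $\frac12$ to this integral. So Lemma 2 applies to $F_1$, with $\mathcal P=G$ and $K$ the constant of Lemma 3. Let $n$ be the largest even integer not exceeding $r_*/400$. Then $n\asymp\rho^{-2}$, and for $\nu=0,1$,
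$$|F_\nu/H_\nu|\le2(C_1\rho)^x\quad(|z|\le2n),\qquad \|X\|_p\le C\sqrt p\quad(1\le p\le n),\tag{6}$$
with $C_1$ absolute.

We next gain a further factor $\rho$ in the first bound. Let $N\in[\rho,2]$ be the least number such that $|F_\nu(iy)|\le N|1+iy|$ for all $y$ and both $\nu$. The function
$$\frac{F_\nu(z)}{(1+z)\,H_\nu(z)\,(C_1\rho)^z}$$
is bounded by $2$ on the half-disc $|z|\le2n$ and by $N$ on its diameter. For $|z|\le n$ the harmonic measure of the arc is
$$\frac2\pi\arctan\frac{4nx}{4n^2-|z|^2}\le \frac xn .$$
Since $(2/N)^{1/n}\le C$, the two constants theorem, Lemma 1 and (2) give
$$|F_\nu(z)|\le N\,|1+z|\,(C\rho|1+z|)^x\qquad(|z|\le n).\tag{7}$$
It follows that $|F_\nu(\frac12+iy)|\le CN\rho^{1/2}(1+|y|)^{3/2}$ for all real $y$. (Outside the half-disc, the left side is at most $C$ by (6), while $N\rho^{1/2}n^{3/2}\ge c$.)

Apply the Mellin formula
$$e^{-s}-1=\frac1{2\pi}\int_{-\infty}^\infty\Gamma(-\tfrac12-iv)\,s^{1/2+iv}\,dv$$
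with $s=t/\tau$. The gamma factor decays exponentially, so for every $\tau>0$,
$$\Big|\int t^{iy}(1-e^{-t/\tau})\,d\sigma_\nu(t)\Big|\le CN(\rho/\tau)^{1/2}(1+|y|)^{3/2}.\tag{8}$$
We have $Ee^{-|Z|/\tau}\le\tau$. The case $\nu=0$, $y=0$ of (8) therefore gives $Ee^{-|X|/\tau}\le\tau+CN(\rho/\tau)^{1/2}$. Since $|\sigma_\nu|$ is dominated by the sum of the laws of $|X|$ and $|Z|$, these bounds and (8) yield
$$|F_\nu(iy)|\le2\tau+CN(\rho/\tau)^{1/2}(1+|y|)^{3/2}.$$
Taking $\tau=M\rho(1+|y|)$ with $M\ge1$ gives $N\le CM\rho+CN/\sqrt M$. A large absolute $M$ shows that $N\le C\rho$.

For an integer $1\le m\le n$, the difference $EX^m-EZ^m$ equals $F_0(m)$ or $F_1(m)$. By (7), its modulus is at most $\rho(C\rho)^m m!$. Taylor's formula, with the remainder of order $n$ bounded by (6), now gives an absolute $C_2$ such that
$$|Ee^{i\xi X}-e^{-\xi^2/2}|\le\rho\sum_{m=1}^{n-1}(C_2\rho|\xi|)^m+(C_2\rho|\xi|)^n .$$
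Esseen's inequality (Feller, 1971, §XVI.3) states that
$$\sup_t|P(X\le t)-\Phi(t)|\le\frac1\pi\int_{-T}^T\frac{|Ee^{i\xi X}-e^{-\xi^2/2}|}{|\xi|}\,d\xi+\frac{24\varphi(0)}{\pi T}.$$
With $T=1/(2C_2\rho)$, the right side is at most $C(\rho+2^{-n})\le C\rho$. ∎

The lower bounds need perturbations that change one moment and leave the others fixed. The next lemma adapts Fuchs's construction, as presented by Horváth (2010).

**Lemma 4.** *Let $\Lambda$ be a finite or infinite set of non-negative integers of one parity, with $\psi$ formed from its positive elements. Let $h:(0,\infty)\to[0,\infty)$ be non-decreasing and convex in $\log t$, with $h(t)/\log t\to\infty$. Let $a\ge0$ be an integer, let $\rho>0$, and suppose that*
$$\int_{a+1}^\infty h(\rho\psi(r))\,r^{-2}dr\le A<\infty .$$
*Then there is a real function $f$ on $(0,\infty)$ with $|f|\le e^{-h}$ such that*
$$\int t^\lambda f\,dt=0\quad(\lambda\in\Lambda\setminus\{a\}),\qquad \int t^af\,dt\ge\big(ce^{-3A}\rho\,\psi(a+1)\big)^{a+1}.$$

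**Proof.** Let $\widetilde H$ be the product of Lemma 1 for the set $(\Lambda\setminus\{a\})+1$. The function $\psi$ of this set is within absolute factors of that of $\Lambda$. Let $W$ be analytic and zero-free for $x>0$, positive on the real axis, and such that
$$-\log|W(z)|=\frac2\pi\int_{-\infty}^\infty\frac{x\,h(\rho\psi(|v|))}{|z-iv|^2}\,dv .$$
The set $\{iv:|v|\ge|z|\}$ has harmonic measure $\frac12$ at $z$, so $|W(z)|\le e^{-h(\rho\psi(|z|))}$. Put $b=a+1$. Since $h(\rho\psi(b))\le bA$, splitting the integral at $|v|=b$ gives $W(b)\ge e^{-3Ab}$.

Define $Y(z)=(c_0\rho)^z\widetilde H(z)W(z)(1+z)^{-2}$. For a small absolute $c_0$, Lemma 1 gives
$$|Y(z)|\le\frac{M(x)}{|1+z|^2},\qquad M(x)=\sup_{s>0}s^xe^{-h(s)}<\infty .$$
The function $f(t)=\frac1{2\pi}\int Y(x+iy)\,t^{-x-iy}dy$ is real, and by Cauchy's theorem it does not depend on $x>0$. By convex duality,
$$|f(t)|\le\inf_{x>0}t^{-x}M(x)=e^{-h(t)}.$$
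Fourier inversion gives $\int t^{z-1}f\,dt=Y(z)$. The required moments therefore vanish, and the lower bound of Lemma 1 gives the stated bound for $|Y(a+1)|$. Change the sign of $f$ if necessary. ∎

**Theorem 2.** *For every finite set $S$ of positive integers, some symmetric $X$ matching $S$ has $P(X\le0)\ge\frac12+c\rho_0$, and some $X$ matching $S$ has $P(X\le0)\ge\frac12+c\rho_1$.*

**Proof.** Apply Lemma 4 with $\Lambda=S_0$, $a=0$, $h(t)=t^2$, $\rho=\rho_0$ and $A=1$. The non-negative density $\varphi(t)-f(|t|)/3$, together with mass $\frac23\int f\ge c\rho_0$ at zero, gives the first distribution.

For the second, we construct a symmetric density with heavy tails in the gaps of $G$, and then perturb it by an odd function. Put $Q(r)=\psi_0(r)^2/J(r)$. This function is non-decreasing and right-continuous, and $Q(r)>r/2$ for $r\ge1$ outside $G$. For $1\le b\le p$ we have $J(b)\le J(p)+\psi_0(p)^2/b\le2(p/b)J(p)$. So, by (2),
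$$Q(b)\ge c\,(b/p)^3Q(p).\tag{9}$$

Let $a$ range over $\Lambda=S_0\cup\{0\}$. Lemma 4, with $h(t)=t^2$ and $\rho^2=1/J(a+1)$, gives after normalization functions $f_a$ with
$$\int t^\lambda f_a\,dt=\delta_{a\lambda}\quad(\lambda\in\Lambda),\qquad |f_a(t)|\le\big(C/\sqrt{Q(a+1)}\big)^{a+1}e^{-t^2}.$$
Put $\eta=\big(\int_1^\infty\psi_1(r)^2r^{-2}dr\big)^{-1}>0$ and
$$g(t)=\frac{e^{-\eta t^2}}{(1+t)^2}\,\min_a\Big\{\big(\varepsilon\sqrt{Q(a+1)}\big)^{a+1}t^{-a}\Big\}.$$
Then $m_a=\int_0^\infty t^ag\,dt\le(\varepsilon\sqrt{Q(a+1)})^{a+1}$. Fix an absolute $\varepsilon\in(0,1]$ so small that $\sum m_a|f_a|\le\varphi/2$. The function
$$d=\varphi+g-\sum_am_af_a\ \ge\ \varphi/2+g$$
defines a symmetric probability density $d(|t|)$ that has all moments and matches $S$.

Let $B=2/\varepsilon^2$ and $\kappa(u)=\max_{p\in G\cup\{1\}}p\log^+(eu/p)$. We claim that, for absolute constants $c_3$ and $C_3$,
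$$d(t)\ge c_3e^{-h(t)},\qquad\text{where } h(t)=C_3\,\kappa(Bt^2)+\eta t^2.\tag{10}$$
Write $u=Bt^2$. The term $\varphi/2$ suffices if $t\le1$. It also suffices if $u\in G$, since then $\kappa(u)\ge u$. Otherwise we use
$$g(t)\ge\frac{e^{-\eta t^2}}{4t}\,\min_a\big(2Q(a+1)/u\big)^{(a+1)/2}.$$
The terms with $a+1\ge u$ are at least 1, because $Q(u)>u/2$. Let $p=\max(1,\lfloor u\rfloor_G)<u$. The interval $(p,u]$ misses $G$, so $Q(p)\ge p/2$, and every remaining term has $b=a+1\le2p$. By (9) and monotonicity,
$$\frac b2\log\frac u{2Q(b)}\le\frac b2\Big(\log\frac up+C+3\log\frac{2p}b\Big)\le Cp\log\frac{eu}p\le C\kappa(u).$$
Since also $\log t\le\kappa(u)$, (10) follows.

It remains to check the integral condition of Lemma 4 for this $h$. Let $L\ge1$ and $\rho\le1$. By (2), the integrand of $I(\rho/(e^2L))$ vanishes for $r<L$, and for $r\ge L$ it is at most $\lfloor\rho^2\psi_1(r/L)^2\rfloor_G\,r^{-2}$. Thus $I(\rho/(e^2L))\le I(\rho)/L$, and so
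$$I(\theta\rho)\le e^2\theta\,I(\rho)\qquad(0<\theta\le1,\ \ 0<\rho\le1).$$
Moreover,
$$\kappa(u)\le\log^+(eu)+\sum_{j\ge0}\lfloor e^{1-j}u\rfloor_G,$$
because for each $p\in G$ at least $\log^+(eu/p)$ terms of the sum are at least $p$. As $I(\sqrt e\,\rho_1/2)\le1$, the choice $\rho=\rho_1/(2\sqrt B)$ gives
$$\int_1^\infty h(\rho\psi_1(r))\frac{dr}{r^2}\le C+C\sum_{j\ge0}I\big(e^{-j/2}\sqrt e\,\rho_1/2\big)\le C .$$
Lemma 4, with $\Lambda=S_1$ and $a=0$, now provides an $f$ with $\int f\ge c\rho_1$. By (10), the function $d(|t|)-c_3\operatorname{sign}(t)f(|t|)$ is a probability density. It matches $S$ and has $P(X\le0)=\frac12+c_3\int f$. ∎

This proves (1). It also shows that, for every finite $S$, the worst error at zero is within a constant factor of the worst error anywhere. Three examples follow.

* Let $S=\{2\ell,4\ell,\dots,2k\ell\}$ with $k\ge2$. Then $\psi_0(r)^2\asymp r^{2/\ell}$ on $[1,2k\ell]$. So $D_{\rm sym}(S)$ is of order $k^{-1/2}$ for $\ell=1$, of order $(\log k)^{-1/2}$ for $\ell=2$, and of order $1$ for $\ell\ge3$.

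* Let $S=\{a,a+1,\dots,b\}$. Both $\psi_\nu(r)$ are of order $\max(1,\min(r,b)/a)$, so $J(1)\asymp1+b/a^2$. If $K$ is large and $\rho=Ka/\sqrt b\le1$, the range $r\ge b/K$ contributes at least $cK$ to $I(\rho)$. Hence $D(S)\asymp\min(1,a/\sqrt b)$.

* Let $S_0=\{2,4,\dots,2m\}$ and $S_1=\{1,5,\dots,4n+1\}$, with $n\ge m\ge2$. Then $\psi_1(r)^2\asymp\min(r,n)$, and $c\rho^2\log(cm\rho^2)\le I(\rho)\le C\rho^2\log m$ for $\rho\le1$. Hence $D(S)\asymp(\log m)^{-1/2}$ however large $n$ is. So the rounding in the definition of $I$ cannot be omitted.

For infinite sets, the result is Fuchs's condition, adapted to the normal weight, once for each parity. Its necessity is essentially his argument. The sufficiency requires no growth condition on the unmatched moments and no regularity of the gaps.

**Corollary 1.** *Let $S$ be any set of positive integers. The standard normal is the only distribution matching $S$ if and only if*
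$$\int_1^\infty\psi_0(r)^2r^{-2}dr=\int_1^\infty\psi_1(r)^2r^{-2}dr=\infty .$$

**Proof.** Suppose both integrals diverge, and consider $S\cap[1,n]$ as $n\to\infty$. Then $\rho_0\to0$, and each fixed $p\ge1$ is eventually controlled. By Fatou's lemma, $I(\rho)\to\infty$ for each $\rho>0$, so $\rho_1\to0$. Theorem 1 gives uniqueness.

If the integral for $S_\nu$ converges, take $f$ from Lemma 4 with $\Lambda=S_\nu$, $a=0$, $h(t)=t^2$ and $\rho=1$. For $\nu=0$, use the first construction in Theorem 2. For $\nu=1$, use the density $\varphi(t)-\operatorname{sign}(t)f(|t|)/3$. ∎

Portnoy's exact results also extend to arbitrary even orders. Let $S=\{\lambda_1<\dots<\lambda_k\}$ consist of even integers, and let $p_0(S)$ be the supremum of $P(X=0)$ over $X$ matching $S$. For symmetric $X$, the error in the c.d.f. at zero is $P(X=0)/2$. The existence statement below is an instance of the classical Markov–Krein theory. The comparison of two sets uses Descartes' rule of signs, in the spirit of Smith (1978).

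**Theorem 3.** *Let $S$ consist of $k$ even orders, with $k$ even. Exactly one symmetric distribution attains $p_0(S)$, and it has $k+1$ mass points. If $S'\ne S$ consists of even orders $\lambda_1'<\dots<\lambda_k'$ with $\lambda_j'\ge\lambda_j$ for all $j$, then $p_0(S')>p_0(S)$. In particular, $\{2,4,\dots,2k\}$ is the unique minimizer of $p_0$ among sets of $k$ even orders.*

**Proof.** Write $k=2m$. By Descartes' rule, the $k+1$ functions $t^\lambda/(1+t^{\lambda_k})$, $\lambda\in S\cup\{0\}$, form a Chebyshev system on $[0,\infty]$. For such a system, every interior point of the moment cone is represented by positive masses at the left endpoint and at exactly $m$ interior points (Karlin and Studden, 1966, Chapter II). The moment vector of $|Z|$ is interior, since its density can be perturbed on $[1,2]$. So some probability measure $\mu$ with support $\{0,y_1,\dots,y_m\}$ matches $S$.

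Choose a non-zero $T(t)=c_0+\sum c_jt^{\lambda_j}$ with $T(y_i)=T'(y_i)=0$ for all $i$. By Descartes' rule, the coefficients strictly alternate, these zeros are exactly double, and there are no other positive zeros. Normalize so that $c_0=1$. Then $T\ge0$, and $c_j$ has sign $(-1)^j$. For $X$ matching $S$,
$$P(X=0)\le ET(|X|)=\int T\,d\mu=\mu\{0\}.$$
Equality confines $|X|$ to the support of $\mu$. The masses are then fixed by a non-singular generalized Vandermonde system. This proves the first assertion.

For positive $\lambda\notin S$, let $e(\lambda)=\int t^\lambda d\mu-E|Z|^\lambda$, and let $\ell$ be the number of points of $S$ below $\lambda$. As above, there is a function $R(t)=t^\lambda+\sum b_jt^{\lambda_j}$ with double zeros at the $y_i$. Elsewhere on $(0,\infty)$ it has the sign $(-1)^\ell$ of its lowest coefficient. Since $e(\lambda)=-ER(|Z|)$,
$$\operatorname{sign}e(\lambda)=(-1)^{\ell+1}.\tag{11}$$

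Raising the orders one at a time, from the top down, reduces the comparison to the case where only one order $\lambda_j$ changes. Let $\widetilde T$, with coefficients $\tilde c_j$, be the function $T$ for $S'$. By (11) with $\ell=j$,
$$p_0(S)\le\int\widetilde T\,d\mu=p_0(S')+\tilde c_j\,e(\lambda_j')<p_0(S').\qquad∎$$

The remaining case is that of an odd number of even orders.

**Theorem 4.** *Let $S$ consist of $k$ even orders, with $k$ odd, and let $S^-=S\setminus\{\lambda_k\}$. Then $p_0(S)=p_0(S^-)$, and no distribution matching $S$ attains this value. In particular, $\{2,4,\dots,2k\}$ again minimizes $p_0$ among sets of $k$ even orders.*

**Proof.** Clearly $p_0(S)\le p_0(S^-)$. Let $\mu$ be the measure of Theorem 3 for $S^-$, or $\delta_0$ if $k=1$. To attain $p_0(S^-)$, the variable $|X|$ must have law $\mu$. But $e(\lambda_k)<0$, by (11) or directly when $k=1$, so $\mu$ does not match $S$.

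Fix $\varepsilon\in(0,1)$, and let $\mathbf m$ be the vector of moments of $|Z|$ of orders $0,\lambda_1,\dots,\lambda_k$. As $y\to\infty$, the moment vector of
$$(1-\varepsilon)\big(\mu+|e(\lambda_k)|\,y^{-\lambda_k}\delta_y\big)$$
tends to $(1-\varepsilon)\mathbf m$. Its shortfall from $\mathbf m$ tends to $\varepsilon\mathbf m$, which is interior to the cone of moment vectors of positive measures on $[0,\infty)$. For large $y$, the shortfall can therefore be made up by adding a positive measure. Symmetrizing gives a distribution that matches $S$ and has mass at least $(1-\varepsilon)p_0(S^-)$ at zero. The last assertion follows from Theorem 3. ∎
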